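# A Short Proof of the Full Transformer Hessian Formula and Its Spectral Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov, Kiselev, Meshkov and Grabovoy computed the Hessian of a post-norm Transformer block by differentiating vectorized Jacobians, taking the self-attention part from earlier work. We give a short, self-contained proof of their formula and of its spectral-norm estimate. The Jacobians of softmax and LayerNorm are quadratic in the layer's own output, up to a scalar factor, so the product rule gives their Hessians. One pass along two parameter directions then gives all 25 Hessian blocks, and no Kronecker product is ever differentiated. The argument also determines the spectral norm of the LayerNorm Hessian exactly, corrects several auxiliary expressions, and recovers the convergence estimate for the loss surface.

**Keywords:** Transformer Hessians, Layer Normalization, Directional derivatives, Spectral norm, Loss landscape.

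## 1 Introduction

A Transformer block (Vaswani et al., 2017) combines self-attention, a feed-forward network, residual connections and two LayerNorms. Ormaniec et al. (2024) found the Hessian of the attention layer, and Petrov et al. (2025) extended it to the whole block. We prefix the statement numbers of the latter paper with "P", following the version named in the references. Its main result is the Hessian formula, Theorem P5, stated in detail as Theorem P10. The norm estimate P6 and the convergence estimate P7 build on it.

The original proof writes each Jacobian with Kronecker products and then differentiates it. This needs differentiation rules for Kronecker products, inverses, transposes, diagonal embeddings and entrywise powers. It also needs a separate calculation for each type of parameter pair, and the attention derivatives of Noci et al. (2022) and Ormaniec et al. (2024).

We avoid these steps by differentiating first and vectorizing last. The main saving is in LayerNorm. Its Jacobian is a multiple of a projector, and the derivative of that Jacobian is a sum of three orthogonal matrices. Pythagoras' theorem then gives the norm of the Hessian.

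**Contributions.**

- We prove the formula of Theorem P5, with every ingredient explicit, and both inequalities of Theorem P6. The hypotheses are unchanged, and no result about neural networks is imported.
- We obtain explicit bounds for every attention pattern, and the exact norm of the LayerNorm Hessian.
- We recover Theorem P7 for the Taylor models in which it was derived. Where a printed claim is false, we give a counterexample and a valid replacement.

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 examines the printed constants through examples, and Section 6 concludes. Appendices A and B contain the complete proofs.

## 2 Related Work

**Hessians of Transformers.** The block formula is due to Petrov et al. (2025). A later version of their paper admits any twice differentiable loss, as we do. The attention Jacobians are due to Noci et al. (2022), and the attention Hessian to Ormaniec et al. (2024). Limmer et al. (2024) estimate higher derivatives of Transformer components. Bolshim and Kugaevskikh (2026) treat Hessians on computation graphs, with one attention head as an example. The only earlier proof we know of the explicit full-block result is the original one.

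**Derivatives of Normalization Layers.** The projector form of the LayerNorm Jacobian appears in Xiong et al. (2020). Ni et al. (2024) compute the Hessian in coordinates and sum the squares of its entries. Khemais (2026) bounds the second derivative of RMSNorm. We use the projector form to obtain the Hessian and its spectral norm together. The bound $1/2$ on the softmax Jacobian is well known; see Yudin et al. (2025) for refinements.

**Directional Differentiation.** Propagating directional derivatives is classical (Magnus and Neudecker, 1988; Pearlmutter, 1994; Griewank and Walther, 2008). Our contribution is the shorter proof and the sharper estimates that this technique gives here.

**Dataset Size and the Loss Landscape.** The comparison of Taylor models at a shared minimizer comes from Kiselev and Grabovoy (2024). Theorem 4(a) uses their argument.

## 3 Preliminaries

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\circ$ for the entrywise product. Put $d=d_V$ and $c=d_K^{-1/2}$. The input is $X\in\mathbb R^{L\times d}$. The parameter $w$ consists of $W_Q,W_K\in\mathbb R^{d\times d_K}$, $W_V\in\mathbb R^{d\times d}$, $W_1\in\mathbb R^{d\times d_{ff}}$ and $W_2\in\mathbb R^{d_{ff}\times d}$. The block is

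$$
\begin{aligned}
&T=cXW_QW_K^\top X^\top,\qquad A=\operatorname{softmax}(T),\qquad F=AXW_V,\\
&Y=\operatorname{LN}(X+F),\qquad N=\operatorname{ReLU}(YW_1),\qquad S=Y+NW_2,\qquad Z=\operatorname{LN}(S).
\end{aligned}
$$

Softmax and LayerNorm act on rows. As in Theorem P5, biases are zero and gains are one. For a row written as a column $z$,

$$
\operatorname{LN}(z)=Cz/\sigma,\qquad C=I_d-\mathbf 1\mathbf 1^\top/d,\qquad \sigma=|Cz|/\sqrt d .
$$

Let $\sigma_Y$ and $\sigma_Z$ be the smallest values of $\sigma$ among the rows of $X+F$ and of $S$, respectively.

**Assumption 1.** *We have $\sigma_Y,\sigma_Z>0$, and $YW_1$ has no zero entry.*

The first condition is Assumption P2, and it forces $d\ge2$. The second is the "almost everywhere" of Theorem P10: it holds for almost every $W_1$, since the rows of $Y$ are nonzero and independent of $W_1$. Near such a point, $N=D\circ(YW_1)$ for a constant $0/1$ matrix $D$, and the block is smooth.

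**Derivatives.** Choose two parameter directions $\dot w=(\dot W_i)$ and $w'=(W_i')$. For a quantity such as $Z$, we write $\dot Z$ and $Z'$ for its derivatives in these directions, and $\dot Z'$ for the mixed second derivative. Every first-order formula with dots also holds with primes.

We identify a linear map with its matrix under row-wise vectorization $\operatorname{vec}_r$. We identify a bilinear map $\Psi$ with the matrix defined by

$$
\Psi\operatorname{vec}_r(b)=\operatorname{vec}_r\big(\Psi(\cdot,b)\big).\tag{1}
$$

Then $\partial^2Z/\partial W_i\partial W_j$, in the layout of Petrov et al., is the map $(\dot W_i,W_j')\mapsto\dot Z'$, with all other components of the directions set to zero.

Throughout, $i,j\in\{1,2,K,Q,V\}$ and $k,l\in\{K,Q,V\}$. We put $x=\|X\|$ and $w_i=\|W_i\|$, and let $n_i$ be the number of entries of $W_i$.

## 4 Method

### 4.1 Hessian of the Self-Attention Layer

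**Lemma 1** (Softmax). *At a row with output $p$, the Jacobian and Hessian of softmax are*

$$
J=\operatorname{diag}(p)-pp^\top,\qquad H(\cdot,b)=\operatorname{diag}(q)-qp^\top-pq^\top,\quad q=Jb .
$$

*The Jacobian $J_A$ and Hessian $H_A$ of $T\mapsto A$ satisfy*

$$
\kappa:=\|J_A\|\le\min\big(\tfrac12,\max_{r,s}A_{rs}\big),\qquad \|H_A\|\le3\kappa .
$$

**Theorem 1** (Self-attention). *The derivatives $G_k=\partial F/\partial W_k$ and $\Phi_{kl}=\partial^2F/\partial W_k\partial W_l$ are given by*

$$
\begin{aligned}
\dot T&=cX(\dot W_QW_K^\top+W_Q\dot W_K^\top)X^\top,&
\dot T'&=cX(\dot W_QW_K'^\top+W_Q'\dot W_K^\top)X^\top,\\
\dot A&=J_A\dot T,&
\dot A'&=J_A\dot T'+H_A(\dot T,T'),\\
\dot F&=\dot AXW_V+AX\dot W_V,&
\dot F'&=\dot A'XW_V+\dot AXW_V'+A'X\dot W_V .
\end{aligned}\tag{2}
$$

*Put $t_Q=cx^2w_K$, $t_K=cx^2w_Q$ and $t_V=0$. Then $\|G_k\|\le g_k$ and $\|\Phi_{kl}\|\le\varphi_{kl}$, where*

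$$
g_Q=\kappa xw_Vt_Q,\qquad g_K=\kappa xw_Vt_K,\qquad g_V=\sqrt L\,x,
$$

$$
\varphi_{kl}=3\kappa xw_Vt_kt_l+
\begin{cases}0,&k=l,\\ \sqrt d\,c\kappa x^3w_h,&\{k,l,h\}=\{K,Q,V\}.\end{cases}
$$

Both statements are proved in Appendix B.1.

### 4.2 Hessian of the Transformer Block

**Lemma 2** (LayerNorm). *At a row with standard deviation $\sigma>0$ and output $y$, put $\Pi=C-yy^\top/d$. The Jacobian and Hessian of LayerNorm are*

$$
J=\frac{\Pi}{\sigma},\qquad
H(\cdot,b)=-\frac{\langle y,b\rangle\Pi+(\Pi b)y^\top+y(\Pi b)^\top}{d\sigma^2}.\tag{3}
$$

*Both vanish if $d=2$. If $d\ge3$, then for a matrix input with smallest row standard deviation $\sigma_{\min}$,*

$$
\|J\|=\frac1{\sigma_{\min}},\qquad
\|H\|=\sqrt{\frac{\max(d-2,2)}{d}}\;\frac1{\sigma_{\min}^2}\le\frac1{\sigma_{\min}^2}.\tag{4}
$$

See Appendix B.2 for the proof. Write $J_Y,H_Y$ for these derivatives at $X+F$, and $J_Z,H_Z$ for those at $S$. With $D_\sigma=\operatorname{diag}(\operatorname{vec}_rD)$, the map $U\mapsto U+(D\circ(UW_1))W_2$ has matrix

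$$
J_{SY}=I_{Ld}+(I_L\otimes W_2^\top)D_\sigma(I_L\otimes W_1^\top).
$$

**Theorem 2** (Hessian of the block; Theorems P4, P5 and P10). *Let $B_i=\partial S/\partial W_i$ and $\xi_{ij}=\partial B_i/\partial W_j$. Under Assumption 1, we have $\partial Z/\partial W_i=J_ZB_i$ and*

$$
\boxed{H_{\rm tr}^{(i,j)}:=\frac{\partial^2Z}{\partial W_i\partial W_j}
=(J_Z\otimes I_{n_i})\,\xi_{ij}+(I_{Ld}\otimes B_i^\top)H_ZB_j .}\tag{5}
$$

*Here*

$$
B_1=(I_L\otimes W_2^\top)D_\sigma(Y\otimes I_{d_{ff}}),\qquad B_2=N\otimes I_d,\qquad B_k=J_{SY}J_YG_k,
$$

$$
\xi_{kl}=(J_{SY}\otimes I_{n_k})\big[(J_Y\otimes I_{n_k})\Phi_{kl}+(I_{Ld}\otimes G_k^\top)H_YG_l\big].\tag{6}
$$

*The other $\xi_{ij}$ are listed in Table 1.*

| $(i,j)$ | $\xi_{ij}(\dot W_i,W_j')$ | Bound $e_{ij}$ |
|---|---|---|
| $(1,1)$, $(2,2)$ | $0$ | $0$ |
| $(1,2)$ | $(D\circ(Y\dot W_1))W_2'$ | $\sqrt d\,\Vert Y\Vert$ |
| $(2,1)$ | $(D\circ(YW_1'))\dot W_2$ | $\sqrt d\,\Vert Y\Vert$ |
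| $(1,k)$ | $(D\circ(Y'\dot W_1))W_2$ | $\sqrt{\min(d,d_{ff})}\,w_2\eta_k$ |
| $(2,k)$ | $(D\circ(Y'W_1))\dot W_2$ | $\sqrt d\,w_1\eta_k$ |
| $(k,1)$ | $(D\circ(\dot YW_1'))W_2$ | $\sqrt L\,w_2\eta_k$ |
| $(k,2)$ | $(D\circ(\dot YW_1))W_2'$ | $\sqrt L\,w_1\eta_k$ |
| $(k,l)$ | see (6) | $(1+w_1w_2)(\varphi_{kl}/\sigma_Y+\eta_k\eta_l)$ |

Table 1: Second derivatives of $S$. Here $\dot Y=J_YG_k\dot W_k$, $Y'=J_YG_kW_k'$ and $\eta_k=g_k/\sigma_Y$.

The proof is in Appendix B.3. The commutation matrices in the mixed blocks of Theorem P10 spell out the matrix of $U\mapsto U\otimes I$. Convention (1) specifies the blocks without them.

**Theorem 3** (Spectral-norm estimate; Theorem P6). *Put $b_1=w_2\|Y\|$, $b_2=\|N\|$ and $b_k=(1+w_1w_2)\eta_k$. Under Assumption 1, we have $\|Y\|\le\sqrt{Ld}$, $\|N\|\le\sqrt{Ld}\,w_1$, $\|\partial Z/\partial W_i\|\le b_i/\sigma_Z$, and*

$$
\|H_{\rm tr}^{(i,j)}\|\le\|J_Z\|\|\xi_{ij}\|+\|B_i\|\|H_Z\|\|B_j\|
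\le\frac{e_{ij}}{\sigma_Z}+\frac{b_ib_j}{\sigma_Z^2}.\tag{7}
$$

*For every twice differentiable loss $\ell$,*

$$
\|\nabla_w^2\ell(Z)\|\le M_{\rm tr}:=5\max_{i,j}\Big(\|\nabla^2\ell\|\Big\|\frac{\partial Z}{\partial W_i}\Big\|\Big\|\frac{\partial Z}{\partial W_j}\Big\|+|\nabla\ell|\,\|H_{\rm tr}^{(i,j)}\|\Big).\tag{8}
$$

*For attention alone, $\|\nabla_w^2\ell(F)\|\le M_{\rm sa}:=3\max_{k,l}\big(\|\nabla^2\ell\|g_kg_l+|\nabla\ell|\varphi_{kl}\big)$.*

The proof is in Appendix B.4. For the mean-squared error $\ell=|Z-\mathrm{Target}|^2/(Ld)$, we have $\|\nabla^2\ell\|=2/(Ld)$ and $|\nabla\ell|\le|Z-\mathrm{Target}|$. The last quantity is the norm of the residual matrix in Theorem P6, so (7) and (8) give both inequalities of that theorem.

### 4.3 Convergence of the Loss Function Surface

Let $\ell_\nu(w)$ be the loss on sample $\nu$, and let $\mathcal L_m$ be the mean of the first $m$ losses. Let $\widehat{\mathcal L}_m$ be its second-order Taylor polynomial at $w^*$.

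**Theorem 4** (Convergence). *Suppose $0\le\ell_\nu(w^*)\le\bar\ell$ for all $\nu\le m+1$.*

*(a) If $\nabla\mathcal L_m(w^*)=\nabla\mathcal L_{m+1}(w^*)=0$ and $\|\nabla^2\ell_\nu(w^*)\|\le M$ for these samples, then*

$$
|\widehat{\mathcal L}_{m+1}(w)-\widehat{\mathcal L}_m(w)|\le\frac{\bar\ell+M|w-w^*|^2}{m+1}.
$$

*One may take $M$ to be the maximum over the samples of $M_{\rm tr}$, or of $M_{\rm sa}$ for attention alone.*

*(b) For the block with mean-squared error, at every $w$ where the losses are defined,*

$$
|\mathcal L_{m+1}(w)-\mathcal L_m(w)|\le\frac{(2+\sqrt{\bar\ell})^2}{m+1}.
$$

The proof is in Appendix B.5. Petrov et al. pass to Taylor polynomials before deriving Theorem P7, so part (a) is their estimate with $\bar\ell$ in place of $2\bar\ell$. Part (b) gives the same rate without that approximation.

## 5 Examples

The following examples explain why some of our auxiliary expressions must differ from the printed ones.

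**Attention constants.** Let $d=d_K=L\ge3$ and $X=W_V=W_K=I$. By (2), $\|G_Q\|=c\kappa$ and $\|\Phi_{VQ}\|=\sqrt d\,c\kappa$, so our bounds for these blocks are attained.

The proof of Theorem P6 uses $\kappa\le1/L$, which is the value for uniform attention. Here $T=cW_Q$ is arbitrary, and $\kappa\to1/2$ as a row of $A$ approaches $(\frac12,\frac12,0,\dots,0)$. Hence the printed bound $\|G_Q\|\le c/L$ fails. Lemma P2 also leaves the loss normalization $2/(Ld)$ inside $\Phi_{kl}$. As a result, the printed bound on $\Phi_{VQ}$ fails even at $W_Q=0$.

Now take $W_K=0$, $W_Q=\tau I$ and $\mathrm{Target}=F$. The $(K,K)$ block of the attention loss Hessian has norm $\frac2{Ld}(c\tau/L)^2$, while the bound in Theorem P1 does not depend on $\tau$. We therefore use $M_{\rm sa}$ in its place.

**Mixed blocks.** The printed $\xi_{21}$ and its bound vanish at $W_2=0$. By Table 1, the true block is independent of $W_2$ and is nonzero whenever $D\ne0$. Theorem P10 also needs three adjustments of layout:

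- Its expression labelled $\xi_{12}$ is $\xi_{21}$.
- The factor $I_{n_k}$ in its $\xi_{1k}$ should be $I_{n_1}$.
- The blocks $(i,j)$ and $(j,i)$ agree as bilinear maps with the arguments exchanged. Their matrices can have different shapes.

After these repairs, our bounds on $G_k$, $\Phi_{kl}$, $B_i$ and $\xi_{ij}$ are no larger than those listed in the proof of Theorem P6. For LayerNorm at an input $U$, the bounds of Lemma P4 contain the summands $1/\sigma_{\min}$ and $\|U\|/\sigma_{\min}^3\ge\sqrt d/\sigma_{\min}^2$. Here $\sigma_{\min}$ is a standard deviation, as in the proof of that lemma. Thus (4) implies both bounds.

**The Taylor approximation is needed in Theorem 4(a).** Let $L=2$, $d=3$ and $d_K=d_{ff}=1$, and let $a$ be a unit vector with mean zero. Define $w^*$ by $W_Q=W_K=0$, $W_V=-2I$, $W_1=a$ and $W_2=0$. Take two inputs, with rows $(\tau a,\tau a)$ and $(\tau a,-\tau a)$, and use their outputs at $w^*$ as targets. Then we may take $\bar\ell=0$. The constant $M_{\rm tr}$ is independent of $\tau>0$, because $\nabla\ell=0$, $G_Q=G_K=0$, and LayerNorm is scale invariant.

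Move to $W_Q=W_K=a/\tau$. The first output is unchanged. For the second input, $X+F$ changes from $X$ to $(1-2\tanh1)X$, so $Z$ changes sign. Hence $\mathcal L_2-\mathcal L_1=2$, although $|w-w^*|^2=2/\tau^2\to0$.

## 6 Discussion and Conclusion

The Hessian of a Transformer block follows from two single-row calculations and the product rule. The formula of Theorem P5 and the inequalities of Theorem P6 hold as stated, with the auxiliary expressions corrected as in Section 5. The calculation also shows that the curvature of LayerNorm is at most the reciprocal of the smallest row variance, whatever the sequence length or input norm. Like the original, our result concerns a single-head post-norm block with fixed gains and biases, away from the kinks of ReLU.

## A Appendix / Matrix Calculus Preliminaries

We use $|PUR|\le\|P\|\,|U|\,\|R\|$, the inequality $|U|\le\sqrt{\operatorname{rank}U}\,\|U\|$, and three elementary properties.

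**Property 1.** *A bilinear map satisfies $\|\Psi\|=\max_{|b|=1}|\Psi(\cdot,b)|$. For a function acting separately on rows, the spectral norms of its Jacobian and Hessian are the maxima of the corresponding norms over the rows.*

*Proof.* The first claim is immediate from (1). For the second, $J$ and $H(\cdot,b)$ are block diagonal, and $|H(\cdot,b)|^2=\sum_r|H_r(\cdot,b_r)|^2$. ∎

**Property 2.** *For linear maps $P,Q,R$, the bilinear map $(a,b)\mapsto P\Psi(Qa,Rb)$ has matrix $(P\otimes Q^\top)\Psi R$. Its norm is at most $\|P\|\|Q\|\|\Psi\|\|R\|$.*

*Proof.* Apply $\operatorname{vec}_r(PUQ)=(P\otimes Q^\top)\operatorname{vec}_rU$ and $|PUQ|\le\|P\|\,|U|\,\|Q\|$ to $U=\Psi(\cdot,Rb)$. ∎

**Property 3.** *For a $0/1$ matrix $E$, the linear map $U\mapsto(E\circ(PU))R$ has Frobenius norm at most $|P||R|$. In particular, so does $U\mapsto PUR$.*

*Proof.* The image of the $(r,s)$ matrix unit is $(E_{:,s}\circ P_{:,r})R_{s,:}$, whose norm is at most $|P_{:,r}||R_{s,:}|$. Square and sum over $r$ and $s$. ∎

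## B Appendix / Proofs of the Theorems

### B.1 Proof of Lemma 1 and Theorem 1

**Softmax.** Differentiating $p_s=e^{z_s}/\sum_re^{z_r}$ in direction $b$ gives $p_s'=p_s(b_s-\langle p,b\rangle)$. Thus $p'=Jb=q$. Differentiating $J=\operatorname{diag}(p)-pp^\top$ gives the stated $H(\cdot,b)$. Each of its three terms has Frobenius norm at most $|q|\le\|J\||b|$.

The form $b^\top Jb$ is a variance, so $0\preceq J\preceq\operatorname{diag}(p)$. The absolute row sums of the symmetric matrix $J$ are $2p_s(1-p_s)\le1/2$. Hence $\|J\|\le\min(1/2,\max_sp_s)$, and Property 1 completes Lemma 1.

**Attention formulas.** The equations (2) are the product and chain rules applied to the definitions of $T$, $A$ and $F$.

**Bounds.** By (2), $\|\partial T/\partial W_k\|\le t_k$. Also $\|A\|\le|A|\le\sqrt L$. These give $\|G_k\|\le g_k$.

For $\Phi_{kl}$ we use Property 1, fixing $|W_l'|=1$. We have $\Phi_{VV}=0$. In every other case only one term of $\dot F'$ remains.

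- *$k,l\in\{Q,K\}$.* The term is $(H_A(\dot T,T')+J_A\dot T')XW_V$. Its first part contributes at most $3\kappa t_kt_lxw_V$, by Property 2. If $k=l$, then $\dot T'=0$. Otherwise $\dot T'$ is $cX\dot W_k(XW_l')^\top$ or its transpose. By Property 3, this map of $\dot W_k$ has Frobenius norm at most $c|X|x\le\sqrt d\,cx^2$. The second part therefore contributes at most $\sqrt d\,c\kappa x^3w_V$.

- *$k=V$, $l\ne V$.* The map $\dot W_V\mapsto(A'X)\dot W_VI_d$ has Frobenius norm at most $\sqrt d\,|A'X|\le\sqrt d\,\kappa t_lx=\varphi_{Vl}$.

- *$k\ne V$, $l=V$.* Let $J_r$ be the softmax Jacobian of row $r$, and put $R_r=X^\top J_rXW_V'$, so that $|R_r|\le\kappa x^2$. Row $r$ of $\dot AXW_V'$ is $cX_{r,:}\dot W_QW_K^\top R_r$ if $k=Q$, and $cX_{r,:}W_Q\dot W_K^\top R_r$ if $k=K$. Property 3 bounds the Frobenius norm of this row map by $|X_{r,:}|\kappa t_k$. Summing squares over $r$ gives the bound $|X|\kappa t_k\le\varphi_{kV}$. ∎

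### B.2 Proof of Lemma 2

**Formulas.** Differentiate $d\sigma^2=|Cz|^2$ and $\sigma y=Cz$ in direction $b$:

$$
\sigma'=\langle y,b\rangle/d,\qquad \sigma y'=Cb-\sigma'y=\Pi b .
$$

Thus $\sigma J=C-yy^\top/d$. Differentiating this identity gives

$$
\sigma J'=-\sigma'J-(y'y^\top+yy'^\top)/d .
$$

Since $J'=H(\cdot,b)$, substituting $\sigma'$ and $y'$ proves (3).

**Norms.** We have $y\perp\mathbf 1$ and $|y|^2=d$. So $\Pi$ is the orthogonal projector onto $\{\mathbf 1,y\}^\perp$, of rank $d-2$. This settles the case $d=2$ and gives $\|J\|=1/\sigma$ for $d\ge3$.

Because $\Pi y=0$, the three matrices in the numerator of $H(\cdot,b)$ are orthogonal in the Frobenius inner product. Therefore

$$
|H(\cdot,b)|^2=\frac{(d-2)\langle y/\sqrt d,b\rangle^2+2|\Pi b|^2}{d\sigma^4}.
$$

For $d\ge3$, the maximum over unit $b$ is $\max(d-2,2)/(d\sigma^4)$. It is attained along $y$ or in the range of $\Pi$. Property 1 gives (4). ∎

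### B.3 Proof of Theorem 2

Locally $S=Y+(D\circ(YW_1))W_2$ with $D$ constant. The product and chain rules give

$$
\dot Y=J_Y\dot F,\qquad \dot N=D\circ(\dot YW_1+Y\dot W_1),\qquad
\dot S=\dot Y+\dot NW_2+N\dot W_2,\qquad \dot Z=J_Z\dot S .
$$

These are the stated formulas for $B_i$ and $\partial Z/\partial W_i$. Differentiate once more:

$$
\begin{aligned}
\dot Y'&=J_Y\dot F'+H_Y(\dot F,F'),\\
\dot S'&=J_{SY}\dot Y'+\big(D\circ(\dot YW_1'+Y'\dot W_1)\big)W_2+\dot NW_2'+N'\dot W_2,\\
\dot Z'&=J_Z\dot S'+H_Z(\dot S,S').
\end{aligned}
$$

Keep only the components $\dot W_i$ and $W_j'$. By Property 2, the last line is (5). For two attention indices, $\dot S'=J_{SY}\dot Y'$, and Property 2 gives (6). For every other pair $\dot Y'=0$, since $Y$ does not depend on $W_1$ or $W_2$. The remaining terms of $\dot S'$ are the entries of Table 1. ∎

### B.4 Proof of Theorem 3

Every row of $Y$ has norm $\sqrt d$, so $|Y|=\sqrt{Ld}$ and $|N|\le\sqrt{Ld}\,w_1$. We also have $\|J_{SY}\|\le1+w_1w_2$ and $\|J_YG_k\|\le\eta_k$. Hence $\|B_i\|\le b_i$ and $\|J_ZB_i\|\le b_i/\sigma_Z$.

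To show $\|\xi_{ij}\|\le e_{ij}$, fix $|W_j'|=1$ and use Property 1.

- For $(1,2)$ and $(1,k)$, Property 3 gives $|Y|\le e_{12}$ and $|Y'||W_2|\le\eta_k|W_2|\le e_{1k}$, respectively.
- For $(2,1)$ and $(2,k)$, the map is $\dot W_2\mapsto N'\dot W_2I_d$, so Property 3 gives $\sqrt d\,|N'|$. Here $|N'|\le\|Y\|$ and $|N'|\le w_1\eta_k$, respectively.
- For $(k,1)$ and $(k,2)$, one factor of the map is right multiplication by $W_j'$ on matrices with $L$ rows. By Property 3, its Frobenius norm is at most $\sqrt L$. The spectral norms of the other factors have product at most $w_2\eta_k$ and $w_1\eta_k$, respectively.
- For $(k,l)$, apply Property 2 and Lemma 2 to (6).

Applying Property 2 and Lemma 2 to (5) now gives (7).

Finally, the mixed derivative of $\ell(Z)$ is $\nabla^2\ell(\dot Z,Z')+\langle\nabla\ell,\dot Z'\rangle$. Property 1 implies $|\Psi(a,b)|\le\|\Psi\||a||b|$ for every bilinear $\Psi$. Expanding over the parameter blocks, the absolute value of the mixed derivative is therefore at most

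$$
\frac{M_{\rm tr}}5\sum_i|\dot W_i|\sum_j|W_j'|\le M_{\rm tr}|\dot w||w'|,
$$

by Cauchy–Schwarz. This proves (8). The same argument with $F$ and three blocks gives $M_{\rm sa}$. ∎

### B.5 Proof of Theorem 4

For any real numbers $a_\nu$,

$$
\frac1{m+1}\sum_{\nu\le m+1}a_\nu-\frac1m\sum_{\nu\le m}a_\nu
=\frac1{m(m+1)}\sum_{\nu\le m}(a_{m+1}-a_\nu).
$$

So if the $a_\nu$ lie in an interval of length $\Delta$, the two means differ by at most $\Delta/(m+1)$.

For (a), put $\delta=w-w^*$ and $a_\nu=\ell_\nu(w^*)+\frac12\delta^\top\nabla^2\ell_\nu(w^*)\delta$. Since both mean gradients vanish, the two means are the Taylor polynomials. We may take $\Delta=\bar\ell+M|\delta|^2$.

For (b), every output has norm $\sqrt{Ld}$, so $|Z(w)-Z(w^*)|\le2\sqrt{Ld}$. The triangle inequality gives $0\le\ell_\nu(w)\le(2+\sqrt{\bar\ell})^2$. Take $a_\nu=\ell_\nu(w)$. ∎
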